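# A Short Proof of the Central Limit Theorem for Spurious Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Zhang (2023) showed that the leading sample eigenvalues of a factorless high-dimensional $I(d)$ system, $d\ge1$, are asymptotically independent and Gaussian. We give a short, self-contained proof under the same hypotheses. One variance inequality controls the whole Gram matrix in Frobenius norm, first-order perturbation reduces each eigenvalue to a quadratic form, and Lindeberg replacement gives the joint limit. We also show that their eigenvalue separation assumption always holds, which they left open, and that their condition on the long-run covariance matrix is necessary.

## 1 Introduction

A large panel has a factor structure when it is the sum of a low-rank signal and noise. The usual evidence for such a structure is a scree plot dominated by a few eigenvalues. Onatski and Wang (2021), hereafter OW, showed that a system of unit-root series produces the same picture without any factor. He and Zhang (2023), hereafter HZ, extended this finding to every real order of integration $d\ge1$. Their main result, Theorem 2, builds on Zhang, Pan and Gao (2018) and gives the joint Gaussian limit of the leading eigenvalues. Their Hill-plot tests for integrated systems are derived from it.

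The first contribution of this note is a short proof of that theorem at full strength. After rescaling, the $T\times T$ Gram matrix of the data lies within Frobenius distance $O_{\mathbb P}(\nu^{-1/2})$ of a deterministic matrix, where $\nu$ is the effective cross-sectional dimension. This is also the scale on which the eigenvalues fluctuate. The first-order formula for an isolated eigenvalue therefore applies to the whole matrix, with a negligible error $O_{\mathbb P}(\nu^{-1})$. We need no block decomposition, determinant expansion, martingale, or preliminary consistency theorem. The probabilistic limits in Theorem 1 of HZ follow from the same estimate.

The second contribution is a bound on the cross product between the two terms of the Beveridge–Nelson decomposition. The proof in HZ bounds only the size of the remainder, which is not sufficient at the scale of the limit theorem.

The third contribution concerns the hypotheses. HZ assume that the leading population eigenvalues are separated, and leave a proof for $d>1$ as an open question. We prove separation for every $d\ge1$. We also show that their spectral condition is necessary for the Gaussian limit. The main proof uses neither result.

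Our tools are classical. Linearizing eigenvalues after a Hilbert–Schmidt estimate is standard in functional principal component analysis (Kato, 1966; Dauxois, Pousse and Romain, 1982; Jirak and Wahl, 2018). The replacement method is due to Lindeberg (1922), and was developed for multilinear forms by Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Merlevède, Najim and Tian (2019) and Tian (2019) approximate Toeplitz matrices by integral operators, as we do.

Apart from the papers in the opening paragraph, the closest limit theorems are those of Tian (2019) and Liu and Wang (2026). Tian treats exactly separable data, with a cross-sectional covariance that is bounded and, in the non-Gaussian case, diagonal. Liu and Wang use Lindeberg replacement and delocalized singular vectors for correlation matrices of autoregressions, assuming ten moments of which the first four are Gaussian. Neither result contains the theorem of HZ, and we know of no other proof of it.

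Section 2 states the model and the theorems. Section 3 compares the proofs and examines the hypotheses, and Section 4 concludes. Appendices A and C contain the entire proof of the two theorems, while Appendix B proves the additional results.

## 2 Extreme Eigenvalues of Integrated Systems

We keep the model of HZ and their numbering of assumptions and theorems. Limits are taken as $T\to\infty$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm sp}$ for the spectral norm, and $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue.

**Assumption 2.1.** The ratio $N/T$ converges to a limit in $(0,\infty)$.

For $t=1,\dots,T$, the observations $X_t\in\mathbb R^N$ are
$$
X_t=X_0+\sum_{s=1}^{t}a_{t-s}u_s,\qquad u_s=\sum_{\ell=0}^\infty\Psi_\ell\varepsilon_{s-\ell},\qquad a_\ell=\frac{\Gamma(d+\ell)}{\ell!\,\Gamma(d)}.\tag{1}
$$
The $N\times N$ matrices $\Psi_\ell$ may depend on $T$. Put $\Psi=\sum_\ell\Psi_\ell$ and $\Omega=\Psi\Psi'$.

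**Assumption 2.2.** The coordinates $\varepsilon_{t,i}$ come from an i.i.d. array with mean zero, variance one and fourth moment $\kappa<\infty$.

**Assumption 2.3.** The order $d\ge1$ is fixed, and $\|\Psi_\ell\|\le\varphi_\ell\|\Psi\|$ for a fixed summable sequence $(\varphi_\ell)$.

Let $C$ be the $T\times T$ centering matrix, and set $a_\ell=0$ for $\ell<0$. The demeaned data matrix is
$$
\widetilde X=[X_1,\dots,X_T]\,C=[u_1,\dots,u_T]\,\Phi,\qquad \Phi=(a_{t-s})_{s,t=1}^T\,C .
$$
Denote the $k$-th largest eigenvalue and a corresponding unit eigenvector by $(\sigma_k^2,U_k)$ for $\Phi'\Phi$, and by $(\widehat\lambda_k,\widehat U_k)$ for $\widetilde X'\widetilde X/T$. The latter matrix has the same nonzero eigenvalues as the sample covariance matrix. Fix $K\ge1$.

**Assumption 2.4.** $\liminf\sigma_k^2/\sigma_{k+1}^2>1$ for $1\le k\le K+1$.

**Assumption 2.5.** $\Omega$ is positive definite and $\lambda_1(\Omega)/\operatorname{tr}\Omega\to0$.

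**Theorem 1** (HZ). *Let Assumptions 2.1–2.5 hold, and define $\widehat\xi_k=\widehat\lambda_k/\sum_i\widehat\lambda_i$ and $\xi_k=\sigma_k^2/\sum_i\sigma_i^2$. Then:*

*(i) $\widehat\xi_k-\xi_k\xrightarrow{\mathbb P}0$ for every $k$;*

*(ii) $\liminf\xi_k>0$ for every $k$;*

*(iii) $|\widehat U_k'U_k|\xrightarrow{\mathbb P}1$ for $k\le K+1$.*

Proposition 1 below shows that $K$ is arbitrary, so (iii) also holds for every $k$. The distribution theory needs one more condition.

**Assumption 2.6.** $\lambda_1(\Omega)/\|\Omega\|\to0$.

**Theorem 2** (HZ). *Let Assumptions 2.1–2.6 hold, and put*
$$
\nu=\frac{(\operatorname{tr}\Omega)^2}{\operatorname{tr}\Omega^2},\qquad \mu=\log\frac{\operatorname{tr}\Omega}{T}.
$$
*Suppose that, for some $\iota>0$,*
$$
\sum_{\ell\ge1}\ell^{\iota/2}\varphi_\ell<\infty\qquad\text{and}\qquad\nu=O(N^\iota).\tag{2}
$$
*Then*
$$
\sqrt{\frac\nu2}\left(\log\frac{\widehat\lambda_k}{\sigma_k^2}-\mu\right)_{k=1}^{K+1}\Rightarrow\mathcal N(0,I_{K+1}).\tag{3}
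$$
*Since $\nu\le N$, condition (2) holds whenever $\sum_\ell\ell^{1/2}\varphi_\ell<\infty$.*

**Remark 1.** The proof uses Assumption 2.1 and condition (2) only to obtain $\delta\sqrt\nu\to0$, where
$$
\delta=\sum_{\ell\ge0}\varphi_\ell m_\ell,\qquad m_\ell=\min\{1,\ell/T\}.
$$
In particular, if $\Psi_\ell=0$ for $\ell\ge1$, no relation between $N$ and $T$ is needed.

## 3 Discussions and Extensions

### 3.1 Why the Proof Is Shorter

The table matches the steps of the two proofs.

| Step | In HZ | Here |
|---|---|---|
| Order of $\sigma_k^2$ | Lemma 1, through Lemmas S1–S5 | Convergence of a bounded kernel |
| Serial dependence | Lemma 2, by partial summation and autocovariance expansions | Monotonicity of $a_\ell$ |
| Consistency | Adapted from the proof in OW, and needed for the limit law | A by-product |
| Linearization | Lemma 4, by a Schur complement, resolvent bounds and a determinant expansion | Two projections of the eigenvector equation |
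| Joint normality | Lemmas 3 and 5, Corollary 5, a martingale limit theorem, and arguments from two further papers | One Lindeberg replacement |

Beyond elementary analysis and probability, we use only Weyl's inequality, Lyapunov's central limit theorem, Lévy's continuity theorem, and the relation $a_\ell\sim\ell^{d-1}/\Gamma(d)$.

We also add one step. In the normalization of Appendix A, the data matrix is $Y+R$, where the separable term $Y$ has norm of order one. Display (44) of HZ, in the version of November 1, 2023, discards $R$ because $\|R\|^2=o_{\mathbb P}(\nu^{-1/2})$. This property alone is insufficient. The matrix $R=\nu^{-1/3}Y$ has it, yet shifts every log-eigenvalue by about $2\nu^{-1/3}$, far more than $\nu^{-1/2}$. Our bound (8) on $Y'R$ supplies what is missing, with no further assumption.

### 3.2 Why Separation Always Holds

**Proposition 1.** *For every real $d\ge1$ and every $k\ge1$, the ratio $\sigma_k^2/\sigma_{k+1}^2$ converges to a limit in $(1,\infty)$. Hence Assumption 2.4 holds for every $K$ and can be dropped from both theorems.*

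The proof shows that every eigenfunction $h$ of the limiting operator, for a positive eigenvalue, satisfies $h(1)^2=2d\int_0^1h^2$. Deducing simplicity from such a dilation (Pohozaev) identity is a known device. Kwaśnicki (2023) uses it to reprove a theorem of Fall et al. (2023) on the fractional Laplacian. Tian (2019) proves simplicity for the kernel $|x-y|^{-\rho}$, as we recall by a similar boundary identity. For integer $d$ without demeaning, Liu and Wang (2026) invoke Gantmacher–Krein theory. We claim only the application to demeaned integration of real order.

### 3.3 When the Limit Is Gaussian

**Proposition 2.** *Under the other hypotheses of Theorem 2, the convergence (3) implies Assumption 2.6.*

Remark 1 of HZ proposes replacing Assumption 2.6 by a condition on the strictly lower triangular part of $\Psi'\Psi$. That remark cannot hold as stated. Take
$$
\Omega=\operatorname{diag}(N^{3/4},1,\dots,1),\qquad\Psi_0=\Omega^{1/2},\qquad\Psi_\ell=0\quad(\ell\ge1).
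$$
The triangular part vanishes and Assumption 2.5 holds. However, $\lambda_1(\Omega)/\|\Omega\|\to1$, so (3) fails.

## 4 Conclusion

The distribution theory of spurious factors in integrated systems follows from a Frobenius-norm estimate and first-order perturbation. The theorem of HZ holds as they state it, its separation assumption is automatic, and its spectral condition cannot be weakened. We have not revisited their parallel results for local correlation models or the power of their tests.

## A Proofs from Section 2

The statements are unchanged when all $\Psi_\ell$ are multiplied by a common positive number, so we assume $\operatorname{tr}\Omega=\|\Psi\|^2=1$. Put $\eta=\|\Omega\|=\|\Psi'\Psi\|=\nu^{-1/2}$. Then
$$
\|\Psi_\ell\|\le\varphi_\ell,\qquad|\operatorname{tr}\Psi'\Psi_\ell|\le\varphi_\ell,\qquad\|\Psi'\Psi_\ell\|\le\|\Psi\|_{\rm sp}\|\Psi_\ell\|\le\sqrt\eta\,\varphi_\ell.\tag{4}
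$$
Moreover, $\eta^2\le\lambda_1(\Omega)\to0$ by Assumption 2.5, and $\delta\to0$ by dominated convergence.

Let $P=\Phi/(Ta_T)$. Its singular values are $p_k=\sigma_k/(Ta_T)$, and $PU_k=p_kw_k$ with orthonormal vectors $w_k$. Pad $P$ and $w_k$ with zeros so that their rows are indexed by $\mathbb Z$, and let $\varepsilon$ be the array with columns $\varepsilon_s$, $s\in\mathbb Z$. For a random matrix $W$, write $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$.

We state four lemmas, proved in Appendix C. The first contains all that we need about the time structure. On $L^2[0,1]$, define
$$
\mathcal Vf(y)=\int_0^y(y-x)^{d-1}f(x)\,dx,\qquad\mathcal Cf=f-\int_0^1f .
$$

**Lemma 1.** *(i) The entries of $P$ are at most $1/T$ in absolute value, so $\|P\|\le1$. The matrix $\Delta_\ell=(P_{s+\ell,t}-P_{s,t})_{s,t}$ satisfies*
$$
\|\Delta_\ell\|^2\le8m_\ell,\qquad\|P'\Delta_\ell\|\le4m_\ell .
$$
*(ii) For each fixed $k$, $p_k$ converges to the $k$-th singular value of $\mathcal{CV}$, which is positive. Moreover, $\max_s|w_{k,s}|=O(T^{-1/2})$.*

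The second lemma is the usual variance bound for quadratic forms, written for matrices.

**Lemma 2.** *Let $H$ be a deterministic $N\times N$ matrix, and let $A,B$ be deterministic matrices with finitely many columns and finitely many nonzero rows. Then $\|H\varepsilon B\|_{L^2}=\|H\|\|B\|$ and*
$$
\|A'\varepsilon'H\varepsilon B-(\operatorname{tr}H)A'B\|_{L^2}\le\sqrt{2\kappa}\,\|H\|\|A\|\|B\|.
$$

The third is the first-order formula for an isolated eigenvalue.

**Lemma 3.** *Let $S$ and $S+E$ be symmetric, with $k$-th eigenvalues and unit eigenvectors $(\lambda,U)$ and $(\widehat\lambda,\widehat U)$. Suppose that $|\lambda_j(S)-\lambda|\ge\tau>0$ for all $j\ne k$, and that $\|E\|\le\tau/4$. Then*
$$
|\widehat\lambda-U'(S+E)U|\le4\|E\|^2/\tau,\qquad\|\widehat U-(U'\widehat U)U\|\le2\|E\|/\tau .
$$

The last lemma replaces the innovations by Gaussian ones. Let $\omega_i=\lambda_i(\Omega)$, let $g_{i,k}$ be independent standard normal variables, and define, for $k\le K+1$,
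$$
\widehat Z_k=\frac{\|\Psi\varepsilon w_k\|^2-1}{\sqrt2\,\eta},\qquad Z_k^*=\sum_{i=1}^N\frac{\omega_i(g_{i,k}^2-1)}{\sqrt2\,\eta}.
$$

**Lemma 4.** *For each fixed $c\in\mathbb R^{K+1}$, $\ \mathbb Ee^{\mathrm ic'\widehat Z}-\mathbb Ee^{\mathrm ic'Z^*}=O(T^{-1/2})$.*

**The basic estimate.** Substituting (1) into $\widetilde X=[u_1,\dots,u_T]\Phi$ gives the Beveridge–Nelson decomposition of OW and HZ in the form
$$
\frac{\widetilde X}{Ta_T}=\sum_{\ell\ge0}\Psi_\ell\,\varepsilon\,(P+\Delta_\ell)=Y+R,\qquad Y=\Psi\varepsilon P,\qquad R=\sum_{\ell\ge0}\Psi_\ell\varepsilon\Delta_\ell.\tag{5}
$$
(If one prefers the convention $\varepsilon_s=0$ for $s\le0$, set those rows of $\Delta_\ell$ to zero. The bounds of Lemma 1 remain valid.)

By Lemma 1 and the Cauchy–Schwarz inequality, $\sum_\ell\varphi_\ell\|\Delta_\ell\|\le(8\delta\sum_\ell\varphi_\ell)^{1/2}$. Lemma 2, Minkowski's inequality and (4) now give
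$$
\|Y'Y-P'P\|_{L^2}\le\sqrt{2\kappa}\,\eta,\tag{6}
$$
$$
\|R\|_{L^2}\le\sum_\ell\varphi_\ell\|\Delta_\ell\|=O(\sqrt\delta),\tag{7}
$$
$$
\|Y'R\|_{L^2}\le\sum_\ell\varphi_\ell\left(\|P'\Delta_\ell\|+\sqrt{2\kappa\eta}\,\|\Delta_\ell\|\right)=O(\delta+\sqrt{\eta\delta}).\tag{8}
$$
The sum in (7) also shows that the series defining $R$ converges absolutely almost surely.

Put $G=(Y+R)'(Y+R)=\widetilde X'\widetilde X/(Ta_T)^2$. Since $\|G-Y'Y\|\le2\|Y'R\|+\|R\|^2$, we obtain
$$
\|G-Y'Y\|=O_{\mathbb P}(\delta+\sqrt{\eta\delta}),\qquad\|G-P'P\|=O_{\mathbb P}(\eta+\delta).\tag{9}
$$
By Assumption 2.4 and Lemma 1(ii), the gaps $p_k^2-p_{k+1}^2$, $k\le K+1$, stay bounded away from zero. So for these $k$, with probability tending to one, Lemma 3 applies to $S=P'P$ and $E=G-P'P$ with a fixed $\tau>0$.

**Proof of Theorem 1.** Part (iii) follows from (9) and Lemma 3. Part (ii) follows from $\xi_k=p_k^2/\|P\|^2\ge p_k^2$ and Lemma 1(ii).

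For (i), Weyl's inequality and (9) give $\lambda_k(G)-p_k^2\xrightarrow{\mathbb P}0$. Applying Lemma 2 to each column of $P$ and summing shows that $\|Y\|^2-\|P\|^2$ has $L^2$ norm at most $\sqrt{2\kappa}\,\eta\|P\|^2$. With (7), this gives $\operatorname{tr}G-\|P\|^2\xrightarrow{\mathbb P}0$. The claim follows because $\widehat\xi_k=\lambda_k(G)/\operatorname{tr}G$ and $\|P\|^2\ge p_1^2$ stays away from zero. □

**Proof of Theorem 2.** Since $\nu\le N$, we may assume $\iota\le1$ in (2). Then $T^{\iota/2}m_\ell$ is at most $\ell^{\iota/2}$ and tends to zero for each $\ell$. Dominated convergence gives $\delta=o(T^{-\iota/2})$. As $\eta^{-1}=\sqrt\nu=O(T^{\iota/2})$, we have $\delta=o(\eta)$.

Thus (9) becomes $\|G-Y'Y\|=o_{\mathbb P}(\eta)$ and $\|G-P'P\|=O_{\mathbb P}(\eta)$. By Lemma 3, for $k\le K+1$,
$$
\lambda_k(G)=U_k'GU_k+O_{\mathbb P}(\eta^2)=\|YU_k\|^2+o_{\mathbb P}(\eta)=p_k^2\left(1+\sqrt2\,\eta\widehat Z_k\right)+o_{\mathbb P}(\eta).
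$$
Here $p_k$ stays away from zero, $\widehat Z_k=O_{\mathbb P}(1)$ by Lemma 2, and $\lambda_k(G)/p_k^2=e^{-\mu}\widehat\lambda_k/\sigma_k^2$. Taking logarithms,
$$
\sqrt{\frac\nu2}\left(\log\frac{\widehat\lambda_k}{\sigma_k^2}-\mu\right)=\widehat Z_k+o_{\mathbb P}(1).\tag{10}
$$

The variables $Z_1^*,\dots,Z_{K+1}^*$ are independent. Each is a sum of independent centered terms with total variance one. Lyapunov's fourth-moment condition holds because $\sum_i\omega_i^4/\eta^4\le\omega_1^2/\eta^2\to0$ by Assumption 2.6. Hence $Z^*\Rightarrow\mathcal N(0,I_{K+1})$. By Lemma 4 and Lévy's continuity theorem, $\widehat Z$ has the same limit, and (10) gives (3). □

## B Proofs from Section 3

**Proof of Proposition 1.** By Lemma 1(ii), it suffices to show that every eigenvalue $\lambda>0$ of $\mathcal{CVV^*C}$ is simple. The operator $\mathcal{VV^*}$ has kernel
$$
\rho(y,z)=\int_0^{\min\{y,z\}}(y-x)^{d-1}(z-x)^{d-1}\,dx .
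$$
On $[0,\infty)^2$, this function is continuous, symmetric, and homogeneous of degree $2d-1$.

Let $h$ belong to the eigenspace of $\lambda$. Then $\int_0^1h=0$ and, for some constant $b$,
$$
\lambda h(y)=\int_0^1\rho(y,z)h(z)\,dz-b
$$
almost everywhere on $[0,1]$. Use this formula to define $h$ as a continuous function on $[0,\infty)$. For $\theta>0$, put
$$
F(\theta)=\int_0^1h(y)h(\theta y)\,dy=\frac1\lambda\int_0^1\!\!\int_0^1h(y)\rho(\theta y,z)h(z)\,dz\,dy,
$$
where $b$ drops out because $\int_0^1h=0$. Since $\rho(\theta y,z)=\theta^{2d-1}\rho(z/\theta,y)$,
$$
F(\theta)=\theta^{2d-1}F(1/\theta)=\theta^{2d}\int_0^{1/\theta}h(y)h(\theta y)\,dy .
$$
For $\theta>1$, this says that
$$
(1-\theta^{-2d})F(\theta)=\int_{1/\theta}^1h(y)h(\theta y)\,dy .
$$
Dividing by $1-1/\theta$ and letting $\theta\downarrow1$ gives $2d\int_0^1h^2=h(1)^2$. The linear functional $h\mapsto h(1)$ is therefore injective on the eigenspace, which must have dimension one. □

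**Proof of Proposition 2.** Neither (10) nor Lemma 4 uses Assumption 2.6, so (3) implies $Z_1^*\Rightarrow\mathcal N(0,1)$. The third and fourth cumulants of $g_{i,1}^2$ are $8$ and $48$. Hence
$$
\mathbb E(Z_1^*)^3=2\sqrt2\sum_i(\omega_i/\eta)^3,\qquad\mathbb E(Z_1^*)^4=3+12\sum_i(\omega_i/\eta)^4\le15 .
$$
By uniform integrability the third moment tends to zero, and so $\omega_1/\eta\to0$. □

## C Proofs of Lemmas 1–4

### C.1 Proof of Lemma 1

(i) The sequence $a_\ell$ is nondecreasing, since $a_{\ell+1}/a_\ell=(\ell+d)/(\ell+1)\ge1$ for $\ell\ge0$. Each column of $(a_{t-s})_{s,t=1}^T/(Ta_T)$ is therefore monotone with values in $[0,1/T]$. After padding with zeros, its total variation is at most $2/T$.

A column of $P$ is one such column minus the average of all of them. So its entries are bounded by $1/T$, and its total variation by $4/T$. Each column of $\Delta_\ell$ thus has entries bounded by $2/T$, and absolute sum at most $\min\{2,4\ell/T\}\le4m_\ell$. It follows that $\|\Delta_\ell\|^2\le T(2/T)(4m_\ell)$, and that each of the $T^2$ entries of $P'\Delta_\ell$ is bounded by $4m_\ell/T$.

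(ii) The integral operator with step kernel $TP_{\lceil Tx\rceil,\lceil Ty\rceil}$ on $(0,1]^2$ has the same nonzero singular values as $P$. Since $a_\ell\sim\ell^{d-1}/\Gamma(d)$,
$$
a_{\lceil Ty\rceil-\lceil Tx\rceil}/a_T\to(y-x)^{d-1}\mathbf 1\{y>x\}\qquad(x\ne y).
$$
The left side lies in $[0,1]$, so the convergence also holds in $L^2$. Subtracting the mean over $y$ shows that the step kernel converges in $L^2$ to the kernel of $\mathcal{CV}$. By Weyl's inequality, each singular value converges.

The operator $\mathcal V$ maps $\mathbf 1_{[x,1]}$ to $(y-x)_+^d/d$. For $0<x<1$, these functions have strictly nested supports and are therefore linearly independent. As $\mathcal C$ annihilates only constants, $\mathcal{CV}$ has infinite rank, and its $k$-th singular value is positive for every $k$.

Finally, each row of $P$ has norm at most $T^{-1/2}$, so $|w_{k,s}|=|(PU_k)_s|/p_k\le T^{-1/2}/p_k$. □

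### C.2 Proof of Lemma 2

Let $x$ stack the finitely many columns of $\varepsilon$ involved. The variables $x_i^2-1$ and $x_ix_j$, $i<j$, are centered and uncorrelated. So for any matrix $Q$ we have $\mathbb E\,x'Qx=\operatorname{tr}Q$ and
$$
\operatorname{var}(x'Qx)=(\kappa-1)\sum_iQ_{ii}^2+\sum_{i<j}(Q_{ij}+Q_{ji})^2\le2\kappa\|Q\|^2 .
$$
For columns $\alpha$ of $A$ and $\beta$ of $B$, we have $\alpha'\varepsilon'H\varepsilon\beta=x'(\alpha\beta'\otimes H)x$. The matrix $\alpha\beta'\otimes H$ has trace $\alpha'\beta\operatorname{tr}H$ and norm $\|\alpha\|\|\beta\|\|H\|$. Summing the variances over all pairs of columns gives the inequality. The formula for the mean gives $\mathbb E\|H\varepsilon\beta\|^2=\|H\|^2\|\beta\|^2$, and summing over $\beta$ gives the identity. □

### C.3 Proof of Lemma 3

By Weyl's inequality, $|\widehat\lambda-\lambda|\le\tau/4$, so $|\widehat\lambda-\lambda_j(S)|\ge\tau/2$ for $j\ne k$. Write $\widehat U=\alpha U+v$ with $v\perp U$, and consider the equation $(\widehat\lambda I-S)\widehat U=E\widehat U$.

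Projecting it onto $U^\perp$ gives $\|v\|\le2\|E\|/\tau\le1/2$, and hence $|\alpha|\ge1/2$. Projecting it onto $U$ gives $\alpha(\widehat\lambda-\lambda-U'EU)=U'Ev$, whose absolute value is at most $2\|E\|^2/\tau$. □

### C.4 Proof of Lemma 4

Let $x$ stack $\varepsilon_1,\dots,\varepsilon_T$. Then $c'\widehat Z=x'Qx-\operatorname{tr}Q$ for the symmetric matrix
$$
Q=\Big(\frac1{\sqrt2}\sum_kc_kw_kw_k'\Big)\otimes\frac{\Psi'\Psi}{\eta}.
$$
By Lemma 1(ii), the first factor is a $T\times T$ matrix whose entries are uniformly $O(1/T)$. The second factor has norm one. Writing $r_j$ for the norm of the $j$-th row of $Q$, we get
$$
\sum_jr_j^2=O(1),\qquad\max_jr_j=O(T^{-1/2}),\qquad\sum_jQ_{jj}^2=O(1/T).
$$
By the last bound, the diagonal part $\sum_jQ_{jj}(x_j^2-1)$ is $O(T^{-1/2})$ in $L^2$, for the given innovations and for Gaussian ones. Removing it changes either characteristic function by $O(T^{-1/2})$, and leaves $q=\sum_{i\ne j}Q_{ij}x_ix_j$.

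Replace the coordinates of $x$, one at a time, by independent standard normal variables. At step $j$, write $q=V+x_jW$ with $W=2\sum_{i\ne j}Q_{ij}x_i$. The pair $(V,W)$ is independent of $x_j$ and of its replacement. Expanding the fourth power gives $\mathbb EW^4\le16\max\{3,\kappa\}r_j^4$, so $\mathbb E|W|^3=O(r_j^3)$ uniformly in $j$.

Apply $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le|z|^3/6$ with $z=x_jW$. Because $x_j$ and its replacement have the same first two moments and bounded absolute third moments, step $j$ changes $\mathbb Ee^{\mathrm iq}$ by $O(r_j^3)$. The total change is $O(\sum_jr_j^3)=O(T^{-1/2})$.

For Gaussian innovations, the vectors $\varepsilon w_k$ are independent $\mathcal N(0,I_N)$, since the $w_k$ are orthonormal. Diagonalizing $\Psi'\Psi$, whose eigenvalues $\omega_i$ sum to one, shows that $\widehat Z$ then has the law of $Z^*$. □
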